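# The Exact Number of Extended Targets Recoverable by a Wideband Randomized Stepped Frequency Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Randomized Stepped Frequency Radar (RSFR) spreads $N$ pulses at random over $M$ carriers. The known block sparse guarantee covers $O(N/(M\log MN))$ extended targets. It assumes random velocities on a grid and neglects the dependence of the Doppler shift on the carrier. This paper removes these three assumptions and finds the exact asymptotic limit for targets with Gaussian scatterers. A polynomial-time estimator recovers the full-band echo of any $N/(2M)$ extended targets, with a mean square error that vanishes at high signal-to-noise ratio. Their velocities and powers are arbitrary and unknown, and no separation is needed. For velocities on the grid the number is $N/((1+\beta)M)$, where $\beta$ is the relative bandwidth. No estimator improves either constant. The neglected Doppler coupling turns out to be essential: without it, the worst-case number of recoverable targets is $o(N/M)$.

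## I. Introduction

A Randomized Stepped Frequency Radar obtains High Range Resolution (HRR) from a narrowband receiver by drawing a new carrier for each pulse [1]. A full-band radar would record all $MN$ pairs of pulse and carrier, whereas the RSFR records $N$ of them. The basic question is how many targets a scene can contain before this saving loses information.

Huang *et al.* [2] proved that sparse recovery finds $O(\sqrt{N/\log MN})$ scatterers. Wang, Huang and Liu [3] observed that the scatterers of an extended target share one velocity, and used block sparsity to reach $K=O(N/(M\log MN))$ targets. Li *et al.* [4] derived phase transitions for Gaussian matrices and matched them numerically to the RSFR.

The guarantee in [3] rests on three idealizations. The velocities lie on a grid, they are uniformly random, and all carriers see the same Doppler shift. The last one ignores the relative bandwidth, whose effect [3] leaves open as a possible source of degradation.

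General Fourier sampling theory does not settle the question. Guarantees for prescribed supports carry logarithmic factors [5], [6]. Chen *et al.* [7] recently removed the factor $\log N$ for random supports, and noted that a comb of frequencies prevents this for prescribed ones. Off the grid, Avron *et al.* [8] use $O(K\log^2K)$ samples from a specially designed density and a known spectrum. With $O(K)$ samples, the method of [9] needs the frequencies in order to choose the sampling times.

In this work, we determine the largest $K$ for which every choice of velocities and powers can be recovered stably:

| Model | Velocities | Largest $K$, asymptotically |
|---|---|---|
| Wideband | arbitrary real | $N/(2M)$ |
| Wideband | arbitrary on the grid | $N/((1+\beta)M)$ |
| Narrowband approximation | arbitrary real | $o(N/M)$ |

The relative bandwidth $\beta$ may tend to zero. The second row then allows asymptotically one scatterer per pulse.

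Our criterion differs from that of [3]. We require the mean square error of the full-band echo to vanish as the Signal-to-Noise Ratio (SNR) grows, after $N\to\infty$. The scatterers are Gaussian, and the scene is fixed before the code is drawn. We make no claim about $\ell_{2,1}$ minimization.

The proof has three parts.

1. The velocity spectrum can be learned across carriers. We combine the Gaussian likelihood of sparse Bayesian learning [10] with exponential weights [11].
2. The Doppler coupling makes the pulses of a typical carrier behave like Poisson samples in continuous time, which are classically free of aliasing [12]. We use a moment expansion of the kind developed for random Vandermonde matrices [13], [14].
3. Poisson sampling obeys a determinant inequality that loses no factor $\log K$. Its starting point is Szegő's use of Jensen's inequality in prediction theory [15].

Section II gives the signal model and Section III the estimator. Section IV contains the performance analysis, and Section V concludes. The longer proofs are in the appendices.

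We write $e(x)=e^{j2\pi x}$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. The size or Lebesgue measure of a set is $|\cdot|$. For random quantities indexed by the carrier, $\langle X_m\rangle:=M^{-1}\sum_m\mathbb E X_m$. The constant $C$ may change from line to line.

## II. RSFR Signal Model

### A. Transmission

Pulse $n\in\{0,\dots,N-1\}$ has carrier $f_c+C_n\Delta f$. The codes $C_n$ are independent and uniform on $\{0,\dots,M-1\}$. Put

$$
\beta:=\frac{M\Delta f}{f_c},\qquad \xi_m:=1+\frac{\beta m}{M},\qquad D:=\frac NM .
$$

Thus $D$ is the mean number of pulses per carrier. We let $N\to\infty$ with

$$
D\to\infty,\qquad \beta\le1,\qquad \beta M\ge N^{c}, \tag{1}
$$

where $c>0$ is any fixed number. An example is $M\approx N^{1/2}$ and $\beta=N^{-1/4}$.

### B. Radar returns

As in [3], we consider one coarse range bin. Target $k$ has velocity frequency $f_k\in[0,F]$, where $F\ge1$ is fixed. The usual unambiguous interval corresponds to $F=1$. The scene is *on the grid* if every $Nf_k$ is an integer.

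Let $z_{k,m}$ be the response of target $k$ on carrier $m$, which is the Fourier transform of its HRR profile. The full-band echo and the RSFR data are

$$
s_m(n)=\sum_{k=1}^K z_{k,m}\,e(\xi_mf_kn),\qquad y_n=s_{C_n}(n)+\varepsilon_n. \tag{2}
$$

The noise samples $\varepsilon_n$ are independent $\mathcal{CN}(0,\sigma^2)$. The code, the noise and the amplitudes are mutually independent. Equation (2) is the model of [3] before the approximation $\xi_m=1$. We assume the following.

- **S1)** For each $m$, the $z_{k,m}$ are independent $\mathcal{CN}(0,p_k)$, with $\sum_kp_k=1$.
- **S2)** The carriers are divided into known groups of sizes between $J$ and $2J$, where $J:=\lceil\log^2N\rceil$. Within a group, the vectors $(z_{k,m})_k$ are independent.

For example, let each target consist of $P$ independent Gaussian scatterers of equal power in consecutive HRR cells, where $P\ge J$ divides $M$. Distinct carriers that are congruent modulo $M/P$ are then independent, so S1 and S2 hold. The case $P=M$, in which all $z_{k,m}$ are independent, is the model simulated in [3].

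We call $\mu:=\sum_kp_k\delta_{f_k}$ the *velocity spectrum*. The SNR is $\gamma:=\sigma^{-2}\ge16$, and $L:=\log\gamma$. The error of an estimator is

$$
\mathrm{MSE}:=\frac1{MN}\sum_{m,n}\mathbb E|\hat s_m(n)-s_m(n)|^2 .
$$

The zero estimate has $\mathrm{MSE}=1$. We measure error on the echo because even a full-band radar cannot separate targets with arbitrarily close velocities. Every $o(1)$ below is taken at fixed $\gamma$ and is uniform over scenes.

### C. Matrix form

Sorting the pulses by carrier, as in the clutter rank analysis of [16], gives the sets $\Lambda_m:=\{n:C_n=m\}$. Fix $m$, and let $\mathbf y$ collect the data on $\Lambda_m$. For a positive measure $\nu$ of mass at most one, define

$$
\mathbf a_f:=\big(e(\xi_mft)\big)_{t\in\Lambda_m},\qquad
\mathbf G_\nu:=\int\mathbf a_f\mathbf a_f^H\,d\nu(f),\qquad
\mathbf\Gamma_\nu:=\mathbf G_\nu+\sigma^2\mathbf I .
$$

Then $\mathbf y\sim\mathcal{CN}(\mathbf 0,\mathbf\Gamma_\mu)$ given the code.

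## III. Recovery with Known and Unknown Spectrum

### A. Known spectrum

Suppose that one sample of the echo is estimated from the other noisy samples on its carrier. By the Schur complement formula, the minimum error for the $i$-th sample is $1/[\mathbf\Gamma_\mu^{-1}]_{i,i}-\sigma^2$. We therefore define

$$
\mathcal E_m(\nu):=\sum_i\left(\frac1{[\mathbf\Gamma_\nu^{-1}]_{i,i}}-\sigma^2\right),\qquad
\mathcal E^{\rm C}(\nu):=\frac{\langle\mathcal E_m(\nu)\rangle}{D}. \tag{3}
$$

Since $1/2\le[\mathbf\Gamma_\nu^{-1}]_{i,i}\le\gamma$, we have

$$
|\mathcal E_m(\nu)-\mathcal E_m(\nu')|\le4\|\mathbf\Gamma_\nu^{-1}-\mathbf\Gamma_{\nu'}^{-1}\|_* . \tag{4}
$$

### B. Unknown spectrum

Let $\mathbb F:=N^{-3}\mathbb Z\cap[0,F]$, $H:=(\log N)^{1/4}$ and $\eta:=(\log N)^{-3/4}$. In each group, start from the uniform distribution $\nu$ on $\mathbb F$ and visit the carriers in order. At carrier $m$, put $d=|\Lambda_m|$ and $\mathbf\Omega=\mathbf\Gamma_\nu^{-1}$, and perform two steps.

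1. *Interpolation.* If $C_n$ is $m$ or an earlier carrier of the group, output $\hat s_m(n)=0$. For all other $n$, output
$$
\hat s_m(n)=\int e(\xi_mfn)\,\mathbf a_f^H\mathbf\Omega\mathbf y\,d\nu(f).
$$
2. *Update.* Multiply $\nu(f)$ by $e^{\eta r(f)}$ and renormalize, where
$$
r(f):=\min\left\{\frac{|\mathbf a_f^H\mathbf\Omega\mathbf y|^2}{d},\,H\right\}-\frac{\mathbf a_f^H\mathbf\Omega\mathbf a_f}{d}.
$$
If $d=0$, put $r=0$.

The function $r$ is a clipped gradient of the log-likelihood. The zero outputs affect a vanishing fraction of the entries and simplify the analysis. The estimator takes polynomially many operations in $N$ and does not use $K$, $f_k$ or $p_k$.

**Theorem 1.** *Under (1), S1 and S2, this estimator satisfies $\mathrm{MSE}\le\mathcal E^{\rm C}(\mu)+o(1)$.*

*Proof.* See Appendix A. ∎

## IV. Performance Analysis for RSFR

We first show that the narrowband approximation has an error floor. We then compare the wideband radar with Poisson sampling, analyze the latter, and derive the recovery condition.

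### A. The narrowband error floor

The following is the familiar comb obstruction [5], [7] in the present setting.

**Theorem 2.** *Replace every $\xi_m$ by $1$. Let $f_k=(k-1)/K$ and $p_k=1/K$, with all amplitudes independent. Even without noise and with $\mu$ known, every estimator has*

$$
\mathrm{MSE}\ge(1-1/M)^{\lceil N/K\rceil}.
$$

*Proof.* Each $s_m$ has period $K$. Its values over one period are independent $\mathcal{CN}(0,1)$, and different carriers are independent. If no pulse congruent to $n$ modulo $K$ uses carrier $m$, then $s_m(n)$ is independent of the data. This event has at least the stated probability. ∎

For $K\sim\alpha N/M$ the floor tends to $e^{-1/\alpha}$. Vanishing error therefore forces $K=o(N/M)$. The scene is on the grid whenever $K$ divides $N$.

### B. Effect of the relative bandwidth

For $B\ge1$, call a positive measure on $[0,F]$ *$B$-flat* if its mass is at most one and every interval of length $1/N$ has mass at most $B/D$. Few Doppler cells can violate this bound, and they can be set aside.

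**Lemma 1.** *Deleting some atoms of $\mu$ gives a $B$-flat measure $\mu_B$ with $|\mathcal E^{\rm C}(\mu)-\mathcal E^{\rm C}(\mu_B)|\le C\gamma^2B^{-1/2}$.*

*Proof.* See Appendix B. ∎

Carrier $m$ confuses velocity frequencies that differ by $1/\xi_m$. The next lemma shows that these alias spacings have no common resonance at large lags.

**Lemma 2.** *Let $W(\tau):=M^{-1}\sum_me(\tau/\xi_m)$. Under (1), there are $C,c'>0$ depending only on $c$ such that, for large $N$ and $|\tau|\le N^2$,*

$$
|W(\tau)|\le CN^{-c'}+C\min\{1,1/(\beta|\tau|)\}.
$$

*Proof.* See Appendix C. ∎

Define $\mathcal E^{\rm P}$ in the same way as $\mathcal E^{\rm C}$ in (3), with $\Lambda_m$ replaced by a Poisson process of rate $1/M$ on $[-\frac12,N-\frac12]$.

**Theorem 3.** *Under (1), for fixed $B$ and $\gamma$, $\mathcal E^{\rm C}(\mu)-\mathcal E^{\rm P}(\mu)\to0$ uniformly over $B$-flat measures $\mu$.*

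*Proof.* See Appendix D. ∎

### C. Analysis of Poisson sampling

Fix a carrier and a $B$-flat measure with $K$ distinct atoms. Rescale time to $[0,1]$. The sampling set $\Pi$ is now Poisson with rate $D$, and the frequencies are $\varphi_k=N\xi_mf_k$. Every unit interval of frequencies has power at most $B/D$. Define

$$
\mathbf v(t):=\big(\sqrt{p_k}\,e(\varphi_kt)\big)_{k},\qquad
\mathbf Q:=\mathbf I+\gamma\sum_{t\in\Pi}\mathbf v(t)\mathbf v(t)^H,
$$

$$
\mathbf A[u]:=D\int_0^1u(t)\,\mathbf v(t)\mathbf v(t)^Hdt,\qquad
\Theta(w):=\log\det\big(\mathbf I+\gamma\mathbf A[e^{-w}]\big).
$$

Multiplying the term at $t$ by $e^{-w(t)}\le1$ lowers $\log\det\mathbf Q$ by at most $w(t)$. By concavity of $\log\det$, for every bounded $w\ge0$ and fixed $\mathbf Z\succeq\mathbf 0$,

$$
\mathbb E\log\det(\mathbf Q+\mathbf Z)\le D\int_0^1w+\log\det\big(\mathbf I+\mathbf Z+\gamma\mathbf A[e^{-w}]\big). \tag{5}
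$$

The central step is that (5) with $\mathbf Z=\mathbf 0$ is nearly attained, whatever the frequencies are.

**Lemma 3.** *Let $K\le D$, and let $D$ be large enough in terms of $B$ and $\gamma$. There is a measurable $w:[0,1]\to[0,L]$ such that*

$$
\mathbb E\log\det\mathbf Q\ge D\int_0^1w+\Theta(w)-D(2\log L+12).
$$

*Proof.* See Appendix E. ∎

The next lemma limits the information that can be confined to one part of the observation window. It is the source of the constant $1/2$.

**Lemma 4.** *Fix $s\ge0$ and put $\mathcal I(U):=\log\det(\mathbf I+e^s\mathbf A[1_U])$. For every measurable $V\subset[0,1]$,*

$$
\mathcal I([0,1])-\mathcal I([0,1]\setminus V)\le2|V|\,\mathcal I([0,1])\le2|V|(Ks+D).
$$

*Proof.* See Appendix F. ∎

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mu$ be $B$-flat with $K$ atoms, and let $D$ be large enough in terms of $B$ and $\gamma$.*

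*a) If $K\le D/2$, then $\mathcal E^{\rm P}(\mu)\le C/\sqrt{\log L}$.*

*b) If $\mu$ is on the grid and $K\le D/(1+\beta)$, then $\mathcal E^{\rm P}(\mu)\le C\sqrt{(\log L)/L}$.*

*Proof.* See Appendix G. ∎

### D. Sharp recovery condition

We can now state the main result.

**Theorem 5.** *Assume (1). Let $K^\star=N/(2M)$ for arbitrary velocities, and $K^\star=N/((1+\beta)M)$ for velocities on the grid.*

*a) For every $\gamma\ge16$, the estimator of Section III-B satisfies*

$$
\limsup_{N\to\infty}\ \sup_{K\le K^\star}\mathrm{MSE}\le
\begin{cases}
C(\log\log\gamma)^{-1/2}&\text{for arbitrary velocities},\\[2pt]
C(\log\log\gamma/\log\gamma)^{1/2}&\text{on the grid}.
\end{cases}
$$

*Here $C$ is absolute. The supremum is over all scenes of the given type that satisfy S1 and S2.*

*b) Let $0<\epsilon\le1$ and $K=\lceil(1+\epsilon)K^\star\rceil$. In each of the two cases there are scenes for which every estimator, even one that knows $\mu$, satisfies*

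$$
\liminf_{N\to\infty}\mathrm{MSE}\ge\epsilon^3/512\qquad\text{for every fixed }\gamma .
$$

*Proof.* Theorem 1, Lemma 1 and Theorem 3 give

$$
\mathrm{MSE}\le\mathcal E^{\rm P}(\mu_B)+C\gamma^2B^{-1/2}+o(1).
$$

Apply Theorem 4, let $N\to\infty$, and then let $B\to\infty$. This proves a). For b), see Appendix H. ∎

Gaussianity and S2 are needed only to learn $\mu$. If $\mu$ is known, the interpolator is linear and its error depends only on second moments. Part a) then holds for arbitrary zero-mean uncorrelated scatterers, with any distribution of power along range.

Theorems 2 and 5 answer the question about relative bandwidth raised in [3]. On the grid, bandwidth costs the factor $1+\beta$ relative to the dimension count $KM\le N$. In return, it removes the periodic scenes that defeat the narrowband model at every positive value of $KM/N$.

## V. Conclusion

A wideband RSFR stably recovers $N/(2M)$ extended targets with arbitrary velocities, and $N/((1+\beta)M)$ on the grid. Both limits are sharp and are attained in polynomial time. The results are asymptotic, and we do not claim that the slow decay of the error bounds in the SNR is optimal. Better rates, and recovery with unknown spectrum without S2, remain open.

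## Appendix A: Proof of Theorem 1

*Regret.* We use the standard bound for exponential weights [11, Thm. 2.2]. If $T$ reward functions take values in an interval of length $\Delta$, then for every distribution $\mu'$ on $\mathbb F$,

$$
\sum_{i=1}^T\int r_i\,d(\mu'-\nu_i)\le\frac{\log|\mathbb F|}{\eta}+\frac{\eta T\Delta^2}{8}.
$$

Here $r\in[-\gamma,H]$ and $T\ge J$, so the right side is $o(T)$.

Let $\bar r$ be the mean of $r$ given the code and the earlier data of the group. By S2, $\mathbf y$ is then still $\mathcal{CN}(\mathbf 0,\mathbf\Gamma_\mu)$. Hence $|\mathbf a_f^H\mathbf\Omega\mathbf y|^2/d$ is exponential with mean

$$
x(f)=\mathbf a_f^H\mathbf\Omega\mathbf\Gamma_\mu\mathbf\Omega\mathbf a_f/d .
$$

We have $\|\mathbf\Omega\|\le\gamma$, $\|\mathbf\Gamma_\mu\|\le N+1$ and $\|\partial_f\mathbf a_f\|\le4\pi N\sqrt d$. Thus $\bar r$ is $O(\gamma^2N^2)$-Lipschitz. Taking for $\mu'$ the rounding of $\mu$ to $\mathbb F$ gives

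$$
\langle R_m\rangle\le o(1),\qquad R_m:=\int\bar r\,d(\mu-\nu). \tag{6}
$$

*Covariance error.* Suppose $d>0$; otherwise set the error quantities below to zero. Put $\theta=H/(H+x)$. The clipped exponential has mean

$$
x(1-e^{-H/x})\ge\theta x=(1-\theta)H .
$$

Let $h=\int(1-\theta)\,d\mu$. Write $\tilde{\mathbf X}=\mathbf\Omega^{1/2}\mathbf X\mathbf\Omega^{1/2}$, and set

$$
\mathbf E_1=\tilde{\mathbf G}_{\theta\mu}-\tilde{\mathbf G}_\nu,\qquad
\mathbf E_2=\tilde{\mathbf G}_{(1-\theta)\mu},\qquad
\mathbf E=\mathbf E_1+\mathbf E_2 .
$$

Then $\tilde{\mathbf\Gamma}_\mu=\mathbf I+\mathbf E$ and $\mathbf E_1\succeq-\mathbf I$. Also $\mathbf E_2\succeq\mathbf 0$ and $\operatorname{tr}\mathbf E_2\le\gamma dh$.

Bound the clipped mean below by $\theta x$ under $\mu$, and above by $x$ under $\nu$. This gives

$$
dR_m\ge\operatorname{tr}\big((\mathbf I+\mathbf E)\mathbf E_1\big)-\operatorname{tr}\mathbf E
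=\|\mathbf E_1\|_F^2+\operatorname{tr}\big(\mathbf E_2(\mathbf E_1-\mathbf I)\big)
\ge\|\mathbf E_1\|_F^2-2\gamma dh. \tag{7}
$$

We also have $\int\theta x\,d\mu=Hh$ and $\int x\,d\nu\le\operatorname{tr}\tilde{\mathbf\Gamma}_\mu/d\le2\gamma$. Hence $R_m\ge Hh-3\gamma$.

Since $H\to\infty$, (6) gives $\langle h\rangle=o(1)$. Then (7) gives $\langle\|\mathbf E_1\|_F^2/d\rangle=o(1)$, and therefore $\langle\|\mathbf E\|_*/d\rangle=o(1)$. Because $\|\mathbf E\|_*\le2\gamma d$ and $\mathbb E|d-D|\le\sqrt D$, we obtain

$$
\langle\|\mathbf E\|_*\rangle=o(D). \tag{8}
$$

*Interpolation error.* Let $e_n$ be the conditional mean square error when the filter designed for $\nu$ estimates $s_m(n)$ from the samples on $\Lambda_m\setminus\{n\}$. Its residual on the $i$-th noisy sample is $[\mathbf\Omega\mathbf y]_i/[\mathbf\Omega]_{i,i}$. Since $\mathbf\Omega\mathbf\Gamma_\mu\mathbf\Omega=\mathbf\Omega+\mathbf\Omega^{1/2}\mathbf E\mathbf\Omega^{1/2}$,

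$$
\sum_{n\in\Lambda_m}e_n\le\mathcal E_m(\nu)+4\gamma\|\mathbf E\|_* .
$$

Next, $\mathbf\Omega-\mathbf\Gamma_\mu^{-1}=\mathbf\Omega^{1/2}\mathbf E(\mathbf I+\mathbf E)^{-1}\mathbf\Omega^{1/2}$ has spectral norm at most $\gamma$. The eigenvalues of $\mathbf E$ in $[-\frac12,\frac12]$ contribute a matrix of nuclear norm at most $2\gamma\|\mathbf E\|_*$ and spectral norm at most $\gamma$. The remainder has rank at most $2\|\mathbf E\|_*$ and spectral norm at most $2\gamma$. By (4),

$$
\sum_{n\in\Lambda_m}e_n\le\mathcal E_m(\mu)+28\gamma\|\mathbf E\|_* . \tag{9}
$$

Now condition only on the pulse sets and data of the earlier carriers of the group. This fixes $\nu$. Each remaining pulse $n$ lies in $\Lambda_m$ independently, with probability at least $1/M$, and $e_n$ does not depend on whether it does. So the expected total error of the interpolated outputs is at most $M\,\mathbb E\sum_{n\in\Lambda_m}e_n$.

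The zero outputs add at most $2JD$ per carrier. With (8) and (9), we get $\mathrm{MSE}\le\mathcal E^{\rm C}(\mu)+o(1)+2J/M$, and $J/M\to0$ by (1). ∎

## Appendix B: Proof of Lemma 1

Divide the frequency axis into half-open cells of length $1/N$. Delete the cells of mass greater than $B/(2D)$, of which there are at most $2D/B$. The remainder $\mu_B$ is $B$-flat.

Write $\mathbf G_\mu=\mathbf G_{\mu_B}+\mathbf V\mathbf V^H$, where $\mathbf V$ has the columns $\sqrt{p_k}\mathbf a_{f_k}$ of the deleted targets. Round their frequencies to $\lceil\sqrt B\rceil$ equally spaced points per cell. This gives $\mathbf V=\mathbf V_0+\mathbf V_1$ with

$$
\operatorname{rank}\mathbf V_0\le4D/\sqrt B,\qquad \|\mathbf V_1\|_F^2\le16\pi^2|\Lambda_m|/B .
$$

The matrix $\mathbf\Gamma_{\mu_B}^{-1}-\mathbf\Gamma_\mu^{-1}$ is positive semidefinite. Since $\mathbf V\mathbf V^H\preceq2\mathbf V_0\mathbf V_0^H+2\mathbf V_1\mathbf V_1^H$, its trace is at most $\gamma\operatorname{rank}\mathbf V_0+2\gamma^2\|\mathbf V_1\|_F^2$. Take expectations and use (4). ∎

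## Appendix C: Proof of Lemma 2

We use two classical estimates for $S=M^{-1}\sum_{m<M}e(\phi(m))$.

- *Kusmin–Landau* [17, Thm. 2.1]. If $\phi'$ is monotone and $\lambda\le|\phi'|\le1/2$, then $|S|\le C/(M\lambda)$.
- *Van der Corput* [18, Thm. 5.13]. If $k\ge2$ and $|\phi^{(k)}|\asymp\lambda$, then $|S|\le C(\lambda^a+M^{-2^{2-k}}\lambda^{-a})$, where $a=1/(2^k-2)$. In particular, $|S|\le C(\lambda^a+(M^2\lambda)^{-a})$.

Let $X=M/\beta$ and $\phi(x)=\tau/(1+x/X)$. By (1),

$$
N^c\le M\le X\le M^2N^{-c}.
$$

On $[0,M]$ we have $|\phi^{(k)}|\asymp\lambda_k:=|\tau|/X^k$, with constants depending on $k$. Choose the least $k\ge1$ with $\lambda_k\le N^{-c/2}$. It is at most $2/c+2$.

If $k=1$, the first estimate gives $|W(\tau)|\le C/(\beta|\tau|)$. If $k\ge2$, minimality gives $M^2\lambda_k\ge M^2N^{-c/2}/X\ge N^{c/2}$. The second estimate then gives $|W(\tau)|\le CN^{-ac/2}$. ∎

## Appendix D: Proof of Theorem 3

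Put $R(\tau)=\int e(f\tau)\,d\mu(f)$ and $\mathbf G=\mathbf G_\mu$. We first show that the moments

$$
D^{-1}\Big\langle\sum_i\prod_{l=1}^r[\mathbf G^{k_l}]_{i,i}\Big\rangle \tag{10}
$$

differ by $o(1)$ between the two sampling models, for fixed $r$ and $k_1,\dots,k_r$. In Steps 1–3, constants may depend on these integers and on $B$, $F$ and $c$.

*Step 1: graph expansion.* Expand (10) and group the terms by which indices coincide. Each pattern is a connected directed multigraph, possibly with loops, with equal in-degree and out-degree at each of its $v$ vertices. It contributes the sum of

$$
\prod_{i\to i'}R\big(\xi_m(t_i-t_{i'})\big)
$$

over distinct sampling times $t_1,\dots,t_v$.

Let $T_m^{\rm P}$ be $M^{-v}$ times the integral of this product over the window. Let $T_m^{\rm C}$ be $M^{-v}$ times its sum over all $v$-tuples of pulse times. The expected contribution in the Poisson model is $T_m^{\rm P}$. For the code it is $T_m^{\rm C}$ plus inclusion–exclusion terms. Each such term is $O(1/M)$ times $T_m^{\rm C}$ of a graph with merged vertices.

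Assign a frequency to each edge, and let $\theta_i$ be the outgoing minus the incoming frequency at vertex $i$. After centering the window, both quantities have the form $\int\prod_ig(\xi_m\theta_i)$, with every edge integrated against $\mu$. The kernels are

$$
g^{\rm P}(x)=\frac{\sin\pi Nx}{M\pi x},\qquad g^{\rm C}(x)=\frac{\sin\pi Nx}{M\sin\pi x}.
$$

Let $\omega(x)=\min\{1,1/(N|x|)\}$. The arguments $x$ are bounded, so

$$
|g^{\rm P}(x)|\le D\omega(x),\qquad |g^{\rm C}(x)-g^{\rm P}(x)|\le CD\sum_{q\in\mathbb Z,\ 0<|q|\le C}\omega(x-q). \tag{11}
$$

Flatness gives

$$
\sup_a\int\omega(\xi_mf-a)\,d\mu(f)\le C(\log N)/D. \tag{12}
$$

Take a rooted spanning tree, bound the factor $\omega$ at its root by one, and integrate the tree edges with parents before children. Each edge then appears in only one remaining factor, so (12) applies. This *tree integration* gives $|T_m^{\rm P}|\le CD\log^{v-1}N$.

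It now suffices to prove $\langle|T_m^{\rm C}-T_m^{\rm P}|\rangle=o(D)$ for every graph. The inclusion–exclusion terms are then also $o(D)$, since $M\ge N^c$.

*Step 2: reduction to one cut.* For $v=1$ the two quantities coincide. For $v\ge2$, (11) reduces the task to bounding

$$
D^v\int\prod_i\omega(x_i),\qquad x_i=\xi_m\theta_i-q_i, \tag{13}
$$

for a bounded nonzero integer vector $(q_i)$.

Removing an edge from a spanning tree splits the vertices into two connected sets. For some edge, one of these sets $\mathbb A$ has $q:=\sum_{i\in\mathbb A}q_i\ne0$. Otherwise the total sum and all subtree sums would vanish, and so would every $q_i$.

Put $\theta=\sum_{i\in\mathbb A}\theta_i$. At every point of the integral, some $i\in\mathbb A$ has $|x_i|\ge|\xi_m\theta-q|/v$, and hence $\omega(x_i)\le v\,\omega(\xi_m\theta-q)$. Sum over the choices of this vertex. Apply tree integration inside $\mathbb A$ with this vertex as root, and also inside the complement of $\mathbb A$. The variable $\theta$ involves only edges across the cut, so it is unaffected. Since $\xi_m\ge1$, (13) is at most

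$$
CD^2\log^{v-2}N\int\omega(\theta-q/\xi_m). \tag{14}
$$

The cut has the same number $a\ge1$ of edges in each direction. Thus $\int e(\tau\theta)=|R(\tau)|^{2a}\le|R(\tau)|^2$, where the integral is over the cut edges.

*Step 3: averaging over carriers.* For bounded $x$,

$$
\omega(x)\le\frac CN\sum_TT\operatorname{sinc}^2(Tx),\qquad
T\operatorname{sinc}^2(Tx)=\int(1-|\tau|/T)_+\,e(\tau x)\,d\tau,
$$

where $T$ runs over $O(\log N)$ values $N,N/2,N/4,\dots$. Flatness also gives

$$
\int_{-N}^N|R|^2\le C\int\operatorname{sinc}^2\!\Big(\frac{\tau}{2N}\Big)|R(\tau)|^2d\tau
\le CN(\mu\otimes\mu)\Big\{|f-f'|\le\frac1{2N}\Big\}\le CM .
$$

By Lemma 2,

$$
\Big\langle\int\omega(\theta-q/\xi_m)\Big\rangle
\le\frac{C\log N}{N}\int_{-N}^N|R(\tau)|^2|W(q\tau)|\,d\tau
\le\frac{C\log N}{D}\Big(N^{-c'}+\frac{\log N}{\beta M}\Big).
$$

By (1), the average of (14) is $o(D)$. This proves the claim about (10).

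*Step 4: from moments to the error.* In the Poisson model,

$$
\mathbb E\operatorname{tr}\mathbf G^k\le D(CB)^kk!, \tag{15}
$$

with $C$ absolute. Indeed, adding points increases $\operatorname{tr}\mathbf G^k$, so we may raise the centered intensity to $(C/M)\operatorname{sinc}^2(t/N)$. The kernel $g$ becomes $CD(1-N|x|)_+$. Tree integration bounds each pattern by $(CD)^v(2B/D)^{v-1}$, and there are at most $k!$ patterns.

Let $\varrho_i$ be the spectral measure of $\mathbf G$ at the $i$-th coordinate vector. The quantities (10) are the moments of the probability measure $D^{-1}\langle\sum_i\varrho_i^{\otimes r}\rangle$ on $[0,\infty)^r$.

Take any sequence of $B$-flat measures $\mu$. By (15), along a subsequence the Poisson versions converge, together with their moments, to a measure with an exponential moment. Such a measure is determined by its moments, so the versions for the code have the same weak limit.

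Testing against $\prod_l(x_l+\sigma^2)^{-1}$ shows that $D^{-1}\langle\sum_i([\mathbf\Gamma_\mu^{-1}]_{i,i})^r\rangle$ differs by $o(1)$ between the models, for every $r$. Uniform polynomial approximation of $1/x$ on $[1/2,\gamma]$ completes the proof. ∎

## Appendix E: Proof of Lemma 3

Let $\mathsf P(t)=y_0/(\pi(t^2+y_0^2))$ be the Poisson kernel of the upper half-plane, and put $\rho=\mathsf P*1_{[0,1]}$. Then $0\le\rho\le1$ and $\int\rho=1$. Choose $y_0=y_0(L)>0$ so that $\rho$ has mass at most $1/L$ outside $[0,1]$.

*Step 1: separated blocks.* Put $g=\log(\gamma D)/(4\pi y_0)$. Delete the frequencies that fall in a periodic family of gaps of length $g$ and period $\gamma g$. Some translate of this family deletes power at most $1/\gamma$.

The deletion can only lower $\det\mathbf Q$. By Fischer's determinant inequality and $\log\det(\mathbf I+\mathbf X)\le\operatorname{tr}\mathbf X$, it lowers $\Theta(w)$ by at most $D$ for every $w\ge0$.

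Order the remaining frequencies decreasingly. They form blocks $b=1,2,\dots$ separated by at least $g$. Block $b$ has $K_b$ frequencies. For large $D$, its power is at most

$$
B(\gamma g+1)/D\le1/(\gamma L^2).
$$

Let $\mathbf v_b$, $\mathbf A_b$ and $\Theta_b$ refer to block $b$ alone. Fischer's inequality gives

$$
\textstyle\sum_b\Theta_b(w)\ge\Theta(w)-D, \tag{16}
$$

where $\Theta$ refers to the original frequencies.

*Step 2: choice of $w$.* By the Cauchy–Binet formula, $e^{\Theta_b(w)}$ is a positive mixture of terms $e^{-w(t_1)-\dots-w(t_l)}$. Hence $\Theta_b$ is convex. Its gradient is $-\kappa_b$, where

$$
\kappa_b(t)=\gamma De^{-w(t)}\,\mathbf v_b(t)^H\big(\mathbf I+\gamma\mathbf A_b[e^{-w}]\big)^{-1}\mathbf v_b(t),\qquad t\in[0,1].
$$

Let $w$ minimize $D\int w+\sum_b\Theta_b(w)$ subject to $0\le w\le L$. A minimizer exists by weak compactness in $L^2[0,1]$.

Put $\kappa=\sum_b\kappa_b$. Almost everywhere, optimality gives $\kappa\le D$ where $w<L$, and $\kappa\ge D$ where $w>0$. Where $w=L$ we have $\kappa\le\gamma De^{-L}=D$. Extend $\kappa_b$ by zero and put $\pi_b=\mathsf P*\kappa_b$. Then

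$$
\int\kappa w=D\int w,\qquad\sum_b\pi_b\le D\rho,\qquad\pi_b\le\frac{D}{L^2}\rho. \tag{17}
$$

*Step 3: an inequality for every finite sampling set $\Pi\subset\mathbb R$.* Let $\mathbf Q_k$ be the leading $k\times k$ submatrix of $\mathbf Q$, and truncate $\mathbf v$ accordingly. The pivots are

$$
d_k=\frac{\det\mathbf Q_k}{\det\mathbf Q_{k-1}}=\min\{\mathbf c^H\mathbf Q_k\mathbf c:c_k=1\}.
$$

Let $\mathbf c$ be the minimizer, so that $\|\mathbf c\|^2\le d_k$. Put $\ell_k(t)=\gamma\mathbf v(t)^H\mathbf Q_k^{-1}\mathbf v(t)$, with $\ell_0=0$. Block inversion gives

$$
\gamma|\mathbf c^H\mathbf v(t)|^2=d_k\big(\ell_k(t)-\ell_{k-1}(t)\big). \tag{18}
$$

Let $k_b$ be the last index of block $b$. Put $U_b=\log(1+\ell_{k_b})$ and $U_0=0$. Then $0\le U_b\le2L$, and $U_b(t)$ is the increase of $\log\det\mathbf Q_{k_b}$ when a sample at $t$ is added.

For $k$ in block $b$, consider

$$
F_k(z)=\sum_{l\le k}\bar c_l\sqrt{p_l}\,e\big((\varphi_l-\varphi_k)z\big).
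$$

This function is bounded and analytic in the upper half-plane, and $|F_k(t)|=|\mathbf c^H\mathbf v(t)|$ for real $t$. Subharmonicity of $\log|F_k|$, followed by Jensen's inequality, gives

$$
e^{-(\mathsf P*U_b)(t)}|F_k(t+jy_0)|^2\le\big(\mathsf P*(e^{-U_b}|F_k|^2)\big)(t). \tag{19}
$$

The terms from earlier blocks contribute at most $\|\mathbf c\|e^{-2\pi y_0g}=\|\mathbf c\|/\sqrt{\gamma D}$ to $|F_k(t+jy_0)|$.

Let $\tilde d_k$ be the corresponding pivot of $\mathbf I+\gamma\mathbf A_b[e^{-\mathsf P*U_b}]$. In its variational formula, use the vector with entries $c_le^{-2\pi y_0(\varphi_l-\varphi_k)}$ for $l\le k$ in block $b$. Its last entry is one. By (18) and (19),

$$
\tilde d_k\le3\|\mathbf c\|^2+2\gamma D\int\rho\,e^{-U_b}|F_k|^2
\le d_k\Big(3+2D\int\rho\,e^{-U_b}(\ell_k-\ell_{k-1})\Big).
$$

Take logarithms, use $\log x\le2\log L+x/L^2$, and sum over the block. Since

$$
\sum_{k\in b}e^{-U_b}(\ell_k-\ell_{k-1})=1-e^{U_{b-1}-U_b}\le U_b-U_{b-1},
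$$

we get

$$
\Theta_b(\mathsf P*U_b)\le\sum_{k\in b}\log d_k+K_b(2\log L+1)+\frac{2D}{L^2}\int\rho\,(U_b-U_{b-1}).
$$

By convexity, the left side is at least $\Theta_b(w)+\int\kappa_bw-\int\pi_bU_b$. The last bound in (17) now yields

$$
\Theta_b(w)+\int\kappa_bw\le\sum_{k\in b}\log d_k+\int\pi_bU_{b-1}+K_b(2\log L+1)+\frac{3D}{L^2}\int\rho\,(U_b-U_{b-1}). \tag{20}
$$

*Step 4: adding frequencies and samples together.* Let $\Phi_b(\lambda)=\mathbb E\log\det\mathbf Q_{k_b}$ when $\Pi$ is Poisson with integrable intensity $\lambda$ on $\mathbb R$, and let $\Phi_0=0$. For integrable $\pi\ge0$, the Poisson differentiation formula [19] reads

$$
\frac{d}{dx}\Phi_b(\lambda+x\pi)=\int\pi\,\mathbb E_{\lambda+x\pi}U_b .
$$

This derivative decreases in $x$, because adding samples decreases $U_b$.

For $0\le x\le D/L$, set $\lambda_b=x\rho+\pi_1+\dots+\pi_b$. Take the expectation of (20) at intensity $\lambda_b$. By the monotonicity just noted, the first two terms on the right total at most

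$$
\big[\Phi_b(\lambda_b)-\Phi_{b-1}(\lambda_b)\big]+\big[\Phi_{b-1}(\lambda_b)-\Phi_{b-1}(\lambda_{b-1})\big].
$$

These expressions telescope in $b$.

The expectation of the last integral in (20) is the derivative in $x$ of $\sum_{k\in b}\mathbb E\log d_k$. We have $1\le d_k\le1+\gamma p_k|\Pi|$ and $\int\lambda_b\le2D$, so

$$
0\le\mathbb E\log d_k\le L+2Dp_k .
$$

After averaging over $x\in[0,D/L]$ and summing over $b$, the last terms of (20) therefore total at most $3(KL+2D)/L\le6D$.

By (17), the final intensity is at most $(1+1/L)D\rho$. Its excess over $D1_{[0,1]}$ has mass at most $2D/L$. Each sample adds at most $2L$ to the log-determinant. So the telescoped sum is at most $\mathbb E\log\det\mathbf Q+4D$, with the original intensity $D1_{[0,1]}$. We conclude that

$$
\sum_b\Theta_b(w)+D\int w\le\mathbb E\log\det\mathbf Q+D(2\log L+11).
$$

Combining this with (16) proves the lemma. ∎

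## Appendix F: Proof of Lemma 4

Fix $\alpha>2|V|$. There is $t_0\in[0,1]$ such that $|V\cap I|\le\alpha|I|$ for every subinterval $I$ containing $t_0$. This follows from the covering argument behind the Hardy–Littlewood maximal inequality. If no such point existed, $[0,1]$ would be covered by relatively open intervals violating the bound. A minimal finite subcover has overlap at most two, which gives $1\le2|V|/\alpha$, a contradiction.

Let $I_r=[(1-r)t_0,(1-r)t_0+r]$ for $0\le r\le1$. These intervals are nested and contain $t_0$.

A time shift multiplies $\mathbf v$ by a unitary matrix. So $\mathcal I$ of an interval is a function $\phi(r)$ of its length $r$. The rate at which $\mathcal I(U)$ grows when $U$ is enlarged at $t$ is

$$
e^sD\,\mathbf v(t)^H\big(\mathbf I+e^s\mathbf A[1_U]\big)^{-1}\mathbf v(t).
$$

This rate decreases as $U$ grows. For an interval $U$ of length $r$, it equals $\phi'(r)$ at either endpoint. Comparing intervals with a common endpoint shows that $\phi'$ is nonnegative and nonincreasing.

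With $V^c=[0,1]\setminus V$, it follows that for almost every $r$,

$$
\frac d{dr}\mathcal I(V^c\cup I_r)\le\phi'(r)\frac d{dr}|V\cap I_r| .
$$

Integrate over $[0,1]$. Since $|V\cap I_r|\le\alpha r$, integration by parts bounds the right side by $\alpha\phi(1)$. Letting $\alpha\downarrow2|V|$ gives the first inequality.

The second follows from $\log(1+e^sx)\le s+x$ and $\operatorname{tr}\mathbf A[1]\le D$. ∎

## Appendix G: Proof of Theorem 4

Fix a carrier and put $\mathbf\Sigma=\mathbf A[1]^{1/2}\mathbf Q^{-1}\mathbf A[1]^{1/2}$. The posterior variance of the echo at $t$ is $\mathbf v(t)^H\mathbf Q^{-1}\mathbf v(t)$. The Mecke formula [19] therefore gives $\mathbb E\mathcal E_m(\mu)=\mathbb E\operatorname{tr}\mathbf\Sigma$.

*Reduction to a determinant.* We first show that $\mathbb E\operatorname{tr}\mathbf\Sigma^2\le2D$. For $0\le x\le1$, let $\mathbf\Sigma_x$ be the same matrix with SNR one and rate $xD$. The Poisson differentiation formula and the Sherman–Morrison formula give

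$$
-\frac d{dx}\mathbb E\operatorname{tr}\mathbf\Sigma_x\ge\tfrac12\mathbb E\operatorname{tr}\mathbf\Sigma_x^2\ge\tfrac12\mathbb E\operatorname{tr}\mathbf\Sigma^2 .
$$

The second inequality holds because $\mathbf\Sigma\preceq\mathbf\Sigma_x$ under thinning. Integrating and using $\operatorname{tr}\mathbf\Sigma_0\le D$ proves the claim.

For $a\ge1$, $s>0$ and $x\ge0$,

$$
x\le x^2/a+(a/s)\log(1+e^sx).
$$

The first term suffices when $x\ge a$, and the second suffices by concavity when $x\le a$. Apply this to the eigenvalues of $\mathbf\Sigma$ with $a=\delta^{-1/2}$. For any $\delta>0$, we obtain

$$
\mathbb E\log\det(\mathbf I+e^s\mathbf\Sigma)\le\delta sD
\quad\Longrightarrow\quad
\mathbb E\operatorname{tr}\mathbf\Sigma\le3\sqrt\delta\,D, \tag{21}
$$

the case $\delta>1$ being trivial.

Take $w$ from Lemma 3. For $0<s\le L$, put $w'=\min\{w,L-s\}$. Apply (5) with $w'$ and $\mathbf Z=e^s\mathbf A[1]$. Since $\mathbf Z\preceq\gamma\mathbf A[e^{-w'}]$, its right side is at most $D\int w'+\Theta(w')+K\log2$. Subtracting the bound of Lemma 3 gives

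$$
\mathbb E\log\det(\mathbf I+e^s\mathbf\Sigma)\le\Theta(w')-\Theta(w)-D\int(w-w')+D(2\log L+13). \tag{22}
$$

*Arbitrary velocities.* Let $V_s=\{w>L-s\}$ and $h(s)=s^{-1}\int_0^s|V_r|\,dr$. Then $\int(w-w')=sh(s)$.

On $V_s$, the weight $\gamma e^{-w'}$ equals $e^s$. Off $V_s$, it equals $\gamma e^{-w}\ge e^s$. An increment of $\log\det$ decreases when the base matrix grows. By Lemma 4 and $2K\le D$,

$$
\Theta(w')-\Theta(w)\le\mathcal I([0,1])-\mathcal I(V_s^c)\le Ds|V_s|+2D .
$$

So the hypothesis of (21) holds with

$$
\delta=|V_s|-h(s)+(2\log L+15)/s .
$$

Now $|V_s|-h(s)=sh'(s)$ almost everywhere, and $0\le h\le1$. Hence

$$
\int_{\sqrt L}^L\big(|V_s|-h(s)\big)\frac{ds}{s}\le1 .
$$

Some $s\in[\sqrt L,L]$ therefore has $|V_s|-h(s)\le2/\log L$. For this $s$ we have $\delta\le C/\log L$, which proves a).

*Velocities on the grid.* Now $\varphi_k\in\xi_m\mathbb Z$, and the window contains a full period $1/\xi_m$. Thus $\mathbf A[1]\succeq(D/\xi_m)\operatorname{diag}(p_k)$. The negative gradient of $\Theta$ at zero is consequently at most $\xi_mK\le D$.

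By convexity, $\Theta(0)-\Theta(w)\le D\int w$. Take $s=L$, so that $w'=0$. Then (22) gives $\delta=(2\log L+13)/L$, which proves b). ∎

## Appendix H: Proof of Theorem 5 b)

Take independent amplitudes with $p_k=1/K$ and $f_k=(k-1)/T$. On the grid, let $T=N$. For arbitrary velocities, let $T=(1+\beta)(1+\epsilon/4)N/2$.

The echo on carrier $m$ has period $T_m=T/\xi_m$. Consider the carriers with

$$
1-\epsilon/4\le m/M\le1-\epsilon/8 .
$$

They satisfy $(1+\beta)(1-\epsilon/8)\le\xi_m\le\min\{1+\beta,\,2-\epsilon/8\}$. In both cases this gives

$$
\frac N2<T_m\le N,\qquad a:=2-\frac N{T_m}\ge\frac\epsilon8,\qquad\frac{T_m}M\le\Big(1-\frac\epsilon4\Big)K . \tag{23}
$$

Fix such a carrier. Write $s_m(n)=X(n/T_m)$, where

$$
X(t)=\sum_{l=0}^{K-1}\zeta_l\,\chi(t-l/K),\qquad\chi(t)=\frac1K\sum_{k=0}^{K-1}e(kt).
$$

The $\zeta_l=X(l/K)$ are independent $\mathcal{CN}(0,1)$, and $|\chi(t)|\le1/(2K\operatorname{dist}(t,\mathbb Z))$.

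The times $n/T_m$ lie in $[0,2-a)$. Modulo one, they pass through the arc $I=[1-a,1)$ only once. By (23), the expected number of samples in $I$ is at most $a(1-\epsilon/4)K+1$.

Let $\mathbb L$ contain the indices $l$ for which $l/K$ lies in $I$ at distance at least $K^{-1/2}$ from its ends. Then $|\mathbb L|=aK-O(\sqrt K)$. For $t\notin I$ modulo one,

$$
\sum_{l\in\mathbb L}|\chi(t-l/K)|^2=O(K^{-1/2}).
$$

Reveal all $\zeta_l$ with $l\notin\mathbb L$ to the estimator. The remaining ones have posterior covariance $(\mathbf I+\gamma\mathbf H_1+\gamma\mathbf H_2)^{-1}$, where $\mathbf H_1$ and $\mathbf H_2$ collect the samples inside and outside $I$. Its trace is at least

$$
|\mathbb L|-\operatorname{rank}\mathbf H_1-\gamma\operatorname{tr}\mathbf H_2 .
$$

Since $\mathbb E\operatorname{tr}\mathbf H_2=O(D/\sqrt K)=o(K)$, the expected trace is at least

$$
a\epsilon K/4-o(K)\ge\epsilon^2K/32-o(K).
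$$

The posterior mean is optimal. Its error $Y$ is a trigonometric polynomial of degree less than $K$, and Parseval's identity gives

$$
\mathbb E\int_0^1|Y|^2\ge\epsilon^2/32-o(1).
$$

Because $\|Y'\|_2\le2\pi K\|Y\|_2$, the Riemann sum satisfies

$$
\frac1{T_m}\sum_{0\le n<T_m}|Y(n/T_m)|^2\ge\Big(1-\frac{8\pi K}{T_m}\Big)\int_0^1|Y|^2 .
$$

Here $K/T_m\to0$ and $T_m>N/2$. The mean square error on this carrier is therefore at least $\epsilon^2/64-o(1)$. These carriers form a fraction $\epsilon/8-o(1)$ of all carriers, which gives the bound $\epsilon^3/512$. ∎
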